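# Full-Grid Lower Bounds for Monotone Hamilton-Jacobi Safety Analysis of Decomposable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamilton-Jacobi (HJ) reachability certifies safety at a cost exponential in the state dimension $n$. Chen, Herbert, and Tomlin showed that if a system splits into self-contained subsystems of dimension at most $d$, then avoidance of an obstacle at one final time can be decided exactly in dimension $d$. Safety, however, requires avoidance at all times, which is described by the avoid tube. We prove that the saving is lost for tubes. Fix any smooth decomposable system that has a shared state and satisfies the accessibility rank condition, and any horizon over which each subsystem keeps drifting in some direction. Every monotone scheme that evaluates the tube's value function at a single state, to accuracy $1/N$ for all decomposable Lipschitz obstacles, needs $N^{n-o(1)}$ operations. The bound uses no complexity conjecture. It also holds for the final-time problem once a scalar speed disturbance is added, and it extends to non-monotone algorithms under the nonuniform strong exponential time hypothesis. In contrast, for two subsystems with a subanalytic reachable set, reaching a target from a given state admits a monotone scheme with $N^{d+o(1)}$ operations, even with shared controls. We apply the results to the Dubins Car and the 6D Acrobatic Quadrotor.

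## I. Introduction

An autonomous vehicle is safe only if it stays clear of obstacles throughout its motion. HJ reachability verifies this by computing the avoid tube, the set of states from which every control leads to a collision at some time [4]. The standard computation uses a grid with $N^n$ nodes, which limits it to a few dimensions.

System decomposition offers a way around this limit. Chen, Herbert, and Tomlin [1] considered self-contained subsystems (SCSs), which may share states and controls. For an obstacle that is an intersection of subsystem obstacles, they reconstructed the final-time backward reachable set (BRS) exactly from subsystem computations. They named three further problems: tubes, disturbances, and reaching a target.

Later work has pursued all three. Disturbances can be handled conservatively [2], as can tubes for more general couplings [8]. Shared controls cause reconstruction errors known as leaking corners, and [6], [7] develop remedies. In [3] and [2], the avoid tube is recovered as a union of BRSs. That union can be too small [5], and Section II shows that the nonemptiness condition in [2] does not prevent this. These works leave open whether some other reconstruction gives the tube at the cost of the subsystems.

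We show that no monotone reconstruction does, nor any other monotone scheme. The result applies to *each individual* accessible system with a shared state whose subsystems keep drifting over the horizon, including both examples of [1] on short horizons. When obstacles may move, time supplies both the shared state and the drift. In the worst case over Lipschitz obstacles, one value of the tube costs essentially as many operations as the full grid has nodes. Reach problems behave differently: with two subsystems and a subanalytic reachable set, they admit schemes of nearly subsystem size.

Our proof embeds a covering problem, a form of the orthogonal vectors problem, into the given dynamics. Williams [13] connected that problem to satisfiability, and Bringmann [14] used a related construction for the Fréchet distance. Choudhury, Limaye, Sreenivasaiah, and Srinivasan [12] recently proved the monotone $k$-orthogonal vectors conjecture for Boolean circuits when the vector dimension is polynomial. We need real-valued operations and a shared index, so we adapt the counting method of Haken and Cook [10] and Jukna [11]. The main new step is the embedding, which leaves the dynamics unchanged and uses all $n$ dimensions.

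The paper is organized as follows:

- Sections II and III define the reachability problems, the schemes, and the assumptions.
- Section IV proves the lower bounds for tubes and disturbances.
- Section V proves the upper bound for reach sets.
- Section VI gives examples, including one with convex obstacles.

## II. Background

### A. Full System Dynamics

The system is
$$\dot z=f(z,u),\qquad z\in\mathbb R^n,\quad u\in\mathcal U,\quad s\in[0,T].$$
The set $\mathcal U$ is compact and controls are measurable. The field $f$ is smooth in $z$, and $f$ and $\partial_zf$ are jointly continuous.

We fix an initial state $z_0$ and assume that all its trajectories exist on $[0,T]$ and remain in a bounded open set $O$. Let $R_T$ be the set of states reachable at time $T$, and $R$ the set reachable at some time in $[0,T]$. Distances use the maximum norm unless stated otherwise.

### B. Backward Reachable Sets and Tubes

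For an obstacle $\{l\le0\}$, the BRS is described by the value $\sup_u l(z(T))$. The avoid tube is described by $\sup_u\min_s l(z(s))$. In each case a positive value means that avoidance is possible, and a negative value means that it is not.

The tube need not be the union of the BRSs over shorter horizons. Take
$$\dot z_1=u\in[1,2],\qquad \dot z_2=0,\qquad T=4,$$
with obstacle $\big((-\infty,-1]\cup[4,6]\big)\times[-1,1]$. Every BRS is nonempty, and every trajectory from the origin hits the obstacle. Yet $[s,2s]\subseteq[4,6]$ for no $s$, so the origin lies in no BRS. The union formulas of [3] and [2, Theorem 3 of the arXiv version] therefore need further hypotheses.

### C. Monotone Schemes

**Definition 1 (Monotone scheme).** A monotone scheme with stencil size $q\ge2$ is a fixed sequence of $t\ge1$ operations. Its inputs are constants and samples of the obstacle functions at fixed points. Each operation applies an arbitrary nondecreasing real function to at most $q$ inputs or earlier results. The last result is the output. A randomized scheme is a probability distribution over schemes with at most $t$ operations.

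A scheme may depend in any way on $f$, $z_0$, $T$, and the accuracy. The work of designing it is not counted.

Monotonicity is the classical condition for convergence to viscosity solutions [9]. Definition 1 includes Lax-Friedrichs schemes, semi-Lagrangian schemes with linear interpolation, and dynamic programming on fixed or random graphs. It also includes any combination of such computations by unions, intersections, projections, and back projections. It excludes high-order non-monotone schemes and data-dependent branching, which are treated in Corollary 2.

## III. Problem Formulation

### A. Definitions

**Definition 2 (Self-contained subsystems [1]).** Let $z=(y_1,\dots,y_k,y_c)$, where $k\ge2$ and each private state $y_i$ has positive dimension. Suppose that
$$\dot y_i=f_i(y_i,y_c,u),\qquad \dot y_c=f_c(y_c,u).$$
The $i$th SCS has state $x_i=(y_i,y_c)$ and dynamics $g_i=(f_i,f_c)$. We write $n_c=\dim y_c$ and $d=\max_i\dim x_i<n$.

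The data are 1-Lipschitz functions $l_i(x_i)$. The intersection of the sets $\{l_i\le0\}$ is represented by $\max_i l_i$, and their union by $\min_i l_i$. We study four values at $z_0$:
$$
\begin{aligned}
V_{\rm set}&=\sup_u\max_i l_i(x_i(T)), &
V_{\rm reach}&=\inf_u\max_i l_i(x_i(T)),\\
V_\cap&=\sup_u\min_s\max_i l_i(x_i(s)), &
V_\cup&=\sup_u\min_s\min_i l_i(x_i(s)).
\end{aligned}
$$
A scheme has **resolution $N$** if its error is less than $h=1/N$ for all such data. A randomized scheme must achieve this with probability at least $2/3$ for each choice of data.

The lower bounds use the following assumptions.

- **(A1) Accessibility.** We have $n_c\ge1$, and the fields $f(\cdot,u)$ and their iterated Lie brackets span $\mathbb R^n$ at $z_0$.
- **(A2) Subsystem drift.** For each $i$, some linear function $\psi_i$ satisfies $\psi_i(g_i(x_i,u))\ge1$ for all $z\in O$ and $u\in\mathcal U$.
- **(A3) Shared drift.** We have $n_c\ge2$, and some linear function $\psi_c$ satisfies $\psi_c(f_c(y_c,u))\ge1$ for all $z\in O$ and $u\in\mathcal U$.

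By separation, (A2) holds for all small $T$ if no subsystem can stand still initially, that is, if $0\notin\operatorname{conv}g_i(x_i(0),\mathcal U)$ for each $i$.

Moving obstacles are modeled by adding time to $y_c$, so that $n$ counts time as well. Then (A2) holds for every horizon, even for fully decoupled systems. Assumption (A3) then holds whenever there is another shared state.

### B. Goals of This Paper

The theorem of [1] interchanges the supremum and the maximum in $V_{\rm set}$. Maximizing each $l_i$ over an $h/2$-net of its subsystem's reachable set gives a monotone scheme with $O(N^d)$ operations.

We ask whether the other values admit a similar saving. We will show that $V_\cap$ requires $N^{n-o(1)}$ monotone operations under (A1) and (A2), and that $V_\cup$ does so under (A1) and (A3). We will also show that $N^{d+o(1)}$ operations suffice for $V_{\rm reach}$ when $k=2$ and the closure of $R_T$ is subanalytic.

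## IV. Avoid Tubes

We construct obstacles that force every safe trajectory to cross one of almost $N^n$ short bridges. On a bridge, the subsystems must take turns keeping the system safe. We then show that a monotone operation can account for only a few bridges.

### A. Local Structure of the Dynamics

In the *intersection case*, assume (A1) and (A2), and put $w=x_1$ and $\psi=\psi_1$. In the *union case*, assume (A1) and (A3), and put $w=y_c$ and $\psi=\psi_c$. In both cases $w$ has dimension at least two and has self-contained dynamics $\dot w=g(w,u)$. We regard functions of $w$ or $y_c$ as functions of $z$.

**Lemma 1.** There exist controls $u^0,u^1$, a number $\Delta>0$, and closed cubes $Q\subset W\subset R$ with a common center $z^*$ and radii $\sigma,r$ satisfying $0<8\sigma\le r\le1$. There also exist a smooth function $\Phi(w)$ on $W$ and a linear function $\chi(y_c)$. After a constant is added to $\psi$, these satisfy:

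1. In $W$, the function $\Phi$ is constant under $u^0$, and both $\Phi$ and $\chi$ increase at rate at least 1 under $u^1$.
2. We have $|\psi|\le\Delta$ on $Q$, and $\psi(z_0)<-2\Delta<2\Delta<\psi(z_0)+T$.
3. A trajectory in $O$ moves by at most $r/4$ while $|\psi|\le2\Delta$.

*Proof.* Krener's theorem [15] states that, under the rank condition, the set reachable within any positive time has nonempty interior. Hence $R$ contains an open set on which the rank condition holds and $\psi(z_0)<\psi<\psi(z_0)+T$.

Some $f_c(\cdot,u^1)$ is nonzero on a smaller open set, since otherwise every bracket would have zero shared component. If all $g(\cdot,u)$ were parallel to $g(\cdot,u^1)$ there, the $w$-components of all brackets would be parallel to it too. This contradicts the rank condition. So $g(\cdot,u^0)$ and $g(\cdot,u^1)$ are independent at some $z^*$ in this set, for some $u^0$.

The flow-box theorem gives a local first integral $\Phi$ of $g(\cdot,u^0)$ with nonzero derivative along $g(\cdot,u^1)$. Scale $\Phi$, choose $\chi$, and take $W$ small to obtain property 1. Normalize $\psi(z^*)=0$. Speeds in $O$ are bounded, and a trajectory spends at most time $4\Delta$ in $\{|\psi|\le2\Delta\}$. Taking first $\Delta$ and then $\sigma$ small gives the remaining properties. ∎

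Every trajectory from $z_0$ crosses each level of $\psi$ in $[-2\Delta,2\Delta]$ exactly once. For $z\in Q$, call the $u^0$-orbit through $z$ between the levels $\pm2\Delta$ the **lane** of $z$. A lane stays within $3r/8$ of $z^*$, and $\Phi$ is constant on it. Its first point lies in $W\subset R$, so every lane can be reached from $z_0$.

### B. Encoding a Covering Problem

**Definition 3 (Table).** Let $Z$ be a finite set of states, and write $p_i$ for the projection of $p\in Z$ to subsystem $i$. A table with $D$ labels consists of bits $v_i(p_i,j)$, where $j\in[D]=\{0,\dots,D-1\}$. A point $p$ is **covered** if for every $j$ there is an $i$ with $v_i(p_i,j)=1$.

**Lemma 2.** In either case there are constants $c,C>0$ such that the following holds for $N\ge CD$. There is a product grid $Z$, with between $cN/D$ and $N$ points per axis, and there are 1-Lipschitz data $l_i$ for each table on $Z$, such that:

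1. Each sample $l_i(x_i)$ is a nondecreasing function of at most two table entries.
2. The value, $V_\cap$ or $V_\cup$ respectively, equals $h$ if some point is covered and $-h$ otherwise.

*Proof.* Let the integer $\Lambda\ge2$ bound $|f|$ on $O\times\mathcal U$ and the Lipschitz constants of $\Phi$, $\chi$, and the drift functions. All these functions change at rate at most $\Lambda^2$ along trajectories. Set
$$\mu=10\Lambda^3h,\qquad \eta=4k\Lambda^2\mu,\qquad \lambda=40k\Lambda^4D\eta,\qquad \rho=40\Lambda^3\lambda .$$
Choose $C$ so that $\rho\le\min(\sigma,\Delta)$. Let $Z$ consist of the points of $z^*+\rho\mathbb Z^n$ within $\sigma/2$ of $z^*$. It has the stated size. Because it is a product grid, a coordinatewise nearest point $p\in Z$ to any state $z$ satisfies
$$p'\in Z,\quad |x_i-p'_i|<\rho/2\quad\Longrightarrow\quad p'_i=p_i. \tag{1}$$

**Intersection case: construction.** For $p\in Z$, let the *bridge* $\beta_p(\tau)$, $0\le\tau\le2\lambda$, be the $u^1$-trajectory starting at $p$. It stays within $2\Lambda\lambda$ of $p$, and hence in $Q$. By self-containment, its projection to subsystem $i$ depends only on $p_i$.

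Divide each bridge into arcs $m\eta\le\tau\le(m+1)\eta$. Call the projection of arc $m$ to subsystem $i$ *active* if $v_i(p_i,m\bmod D)=1$. In the space of subsystem 1, define
$$
\begin{aligned}
\Gamma^-&=\{\psi\le-2\Delta\}\cup\{\psi\le\Delta,\ \Phi\in\lambda\mathbb Z\},\\
\Gamma^+&=\{\psi\ge2\Delta\}\cup\{\psi\ge-\Delta,\ \Phi\in\lambda(\mathbb Z+\tfrac12)\}.
\end{aligned}
$$
The conditions on $\Phi$ are understood within the projection of $W$. These two sets are at distance at least $\lambda/(2\Lambda)$.

Let $\Gamma_i$ be the union of the active arcs of subsystem $i$, together with $\Gamma^-\cup\Gamma^+$ when $i=1$. Put
$$l_i=\max\{-h,\ h-\operatorname{dist}(\cdot,\Gamma_i)\}.$$
Projected bridge points within $2h$ of a given $x_i$ all come from the same $p_i$. Comparing $\chi$ shows that their parameters differ by at most $4\Lambda h<\eta$. They therefore lie on at most two arcs, which proves property 1. Also $|V_\cap|\le h$.

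**Intersection case: a covered point gives value $h$.** Let $p$ be covered. Along $\beta_p$, the function $\Phi$ increases by at least $2\lambda$. So it takes a value in $\lambda\mathbb Z$ at one point, and a value in $\lambda(\mathbb Z+\frac12)$ at a later point.

Reach the first point along its lane, follow the bridge to the second, and leave along the lane of the second. Before the bridge $x_1\in\Gamma^-$, and after it $x_1\in\Gamma^+$. On the bridge some $x_i$ is always on an active arc. Thus $V_\cap=h$.

**Intersection case: a value above $-h$ gives a covered point.** Take a trajectory on which, at every time, some $x_i$ is within $2h$ of $\Gamma_i$. Since $x_1$ starts in $\Gamma^-$ and ends in $\Gamma^+$, there is a time $s_0$ with $\operatorname{dist}(x_1(s_0),\Gamma^-)=\lambda/(4\Lambda)$. On
$$I=[s_0,\ s_0+\lambda/(8\Lambda^2)],$$
the distance from $x_1$ to both $\Gamma^\pm$ is at least $\lambda/(8\Lambda)>2h$. In particular $I\subset[0,T]$, and at each time in $I$ some subsystem is within $2h$ of an active arc.

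Let $p$ be coordinatewise nearest to $z(s_0)$. The state moves by less than $\lambda$ during $I$, and $\lambda+2h+2\Lambda\lambda<\rho/2$. By (1), all the arcs just mentioned are projections of $\beta_p$.

Among $k+1$ equally spaced times spanning $I$, two times $s<s'$ use the same subsystem $i$. Let $\tau,\tau'$ be the corresponding bridge parameters. The function $\psi_i$ increases at a rate in $[1,\Lambda^2]$ on both the trajectory and the bridge. Hence
$$\tau'-\tau\ge\frac{|I|/k-4\Lambda h}{\Lambda^2}\ge(5D-1)\eta\ge(D+3)\eta .$$
So $[\tau+\eta,\tau'-\eta]$ contains $D$ consecutive arcs. Let arc $m$ be one of them, with midpoint $\tau_m$. Since $\eta>2\Lambda h$,
$$\chi(z(s))\le\chi(\beta_p(\tau_m))\le\chi(z(s')).$$
At some time in $[s,s']$, therefore, $\chi(z)=\chi(\beta_p(\tau_m))$. At that time some subsystem $i'$ is within $2h$ of an active bridge point, with parameter $\tau''$. Because $\chi$ depends only on the shared state,
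$$|\tau''-\tau_m|\le2\Lambda h<\eta/2.$$
Thus arc $m$ is active for subsystem $i'$. The $D$ arcs carry all the labels, so $p$ is covered.

**Union case: construction.** Say that $\Phi$ has *color* $i$ if $\Phi\in[(i-1)\mu,i\mu]+k\mu\mathbb Z$. Call the levels $\psi=m\eta$ with $|m\eta|<2\Delta$ *checkpoints*. Impose three rules on subsystem $i$:

- **(R1)** At $\psi=-2\Delta$, require $|y_c-y_c^*|<r/2$ and $\operatorname{dist}(\Phi,\lambda\mathbb Z)<\lambda/8$.
- **(R2)** At $\psi=2\Delta$, require $|y_c-y_c^*|<r/2$ and $\operatorname{dist}(\Phi,\lambda(\mathbb Z+\frac12))<\lambda/8$.
- **(R3)** At checkpoint $m$, suppose that $\Phi$ is defined, has color $i$, and satisfies $\operatorname{dist}(\Phi,\frac\lambda2\mathbb Z)\ge\lambda/8$. Then require $|x_i-p_i|<\rho/4$ for some $p_i$ with $v_i(p_i,m\bmod D)=1$.

Let $\mathcal B_i$ be the set of subsystem states that violate a rule, and put
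$$l_i=\min\{h,\ \operatorname{dist}(\cdot,\mathcal B_i)-h\}.$$
A ball of radius $2h$ meets at most one checkpoint and at most one of the balls in (R3). This proves property 1. Again $|V_\cup|\le h$.

**Union case: a covered point gives value $h$.** Let $p$ be covered. The $u^1$-orbit from $p$ contains a point within $\Lambda\lambda$ of $p$ at which $\Phi=\Phi_0\in\lambda\mathbb Z$. Reach that point along its lane and continue to the next checkpoint.

After checkpoint $m$, choose $i$ with $v_i(p_i,(m+1)\bmod D)=1$. Use $u^1$ to increase $\Phi$, by an amount in $[k\mu,2k\mu]$, to the midpoint of an interval of color $i$. Then use $u^0$ until the next checkpoint. The first part finishes in time, because it increases $\psi$ by at most $2k\mu\Lambda^2=\eta/2$. Repeat this, but as soon as $\Phi=\Phi_0+\lambda/2$, follow the current lane to its end.

The maneuver lasts at most $(\lambda/(2k\mu)+2)\eta\le3\Lambda^2\lambda$. It therefore stays within $\rho/10$ of $p$, and inside $Q$.

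Suppose that the trajectory came within distance less than $2h$ of a point of some $\mathcal B_i$. It would then cross that point's level of $\psi$ within $\nu=4\Lambda^2h$ of the point. But at every checkpoint and at both end levels, one of two things holds:

- $\Phi\in\frac\lambda2\mathbb Z$, with the parity required by (R1) or (R2) at the end levels.
- $\Phi$ is the midpoint of an interval of the chosen color, and the state is within $\rho/10$ of $p$.

Since $\Lambda\nu<\min(\mu/2,\lambda/8)$ and $\nu<\min(\rho,r)/8$, no point of that level within $\nu$ of the crossing violates a rule. Hence every $l_i$ equals $h$ along the trajectory.

**Union case: a value above $-h$ gives a covered point.** Some trajectory obeys all the rules. By (R1) and Lemma 1, $\Phi$ is defined on it between the levels $\pm2\Delta$. By (R1) and (R2), there is a time $s_0$ between these levels with $\operatorname{dist}(\Phi,\frac\lambda2\mathbb Z)=\lambda/4$.

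For a further time $\lambda/(8\Lambda^2)\ge D\eta$, this distance stays at least $\lambda/8$. By (R2), the trajectory cannot reach level $2\Delta$ during that time. It thus crosses $D$ consecutive checkpoints, and at each one (R3) applies to some subsystem. Meanwhile the state moves by less than $\rho/4$. By (1), the point coordinatewise nearest to $z(s_0)$ is covered. ∎

### C. Counting Operations

The next lemma is a version of the argument in [10], [11]. Consider a scheme whose inputs are nondecreasing functions of a set $Y\subseteq[D]$, each depending on the membership of at most two elements. Every input or intermediate result is then a function $G(Y)$.

Fix an integer $a\ge3$. Let $\mathbb P$ be the law of a random set that omits each element independently with probability $1/(8qa)$.

**Lemma 3.** Let $\mathcal X,\mathcal Y$ be families of subsets of $[D]$. Suppose that distinct members of $\mathcal X$ share fewer than $a$ elements, and that $\mathbb P(\mathcal Y)\ge1/4$. If such a scheme has $t$ operations and gives a larger output on every member of $\mathcal X$ than on every member of $\mathcal Y$, then
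$$|\mathcal X|\le t(qb)^a,\qquad b=\lceil\log_2t\rceil+3.$$

*Proof.* We process the operations in order and delete members of both families. Relative to the current families, define certificates for a result $G$ as follows.

- A certificate for $X\in\mathcal X$ is a set $A\subseteq X$ contained in no $Y\in\mathcal Y$ with $G(Y)<G(X)$. It is *small* if $|A|<a$.
- A certificate for $Y\in\mathcal Y$ is a set $B$, disjoint from $Y$, that meets every $X\in\mathcal X$ with $G(X)>G(Y)$. It is *small* if $|B|<b$.

We maintain that every remaining set has a small certificate for every processed result. Deletions preserve certificates. An input depending on the elements of $J$, where $|J|\le2$, has the small certificates $X\cap J$ and $J\setminus Y$.

Let $G$ be the next result. If $G(X)>G(Y)$, monotonicity gives the same inequality for one of its arguments. The unions of the arguments' certificates are therefore certificates $A(X)$ and $B(Y)$ for $G$, of sizes at most $qa$ and $qb$. Let $\mathcal X'$ and $\mathcal Y'$ consist of the sets that have no small certificate for $G$.

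We claim that for each $j\le a$ there are at most $(qb)^j$ sets of size $j$ such that every $X\in\mathcal X'$ contains one of them. For $j=0$, use the empty set. Suppose that $|A|=j<a$ and $A\subseteq X\in\mathcal X'$. Since $A$ is not a certificate, some $Y\supseteq A$ has $G(Y)<G(X)$. Let $Y_A$ minimize $G$ among the members of $\mathcal Y$ that contain $A$. This choice does not depend on $X$, and $G(Y_A)<G(X)$. Hence $X$ meets $B(Y_A)$, which is disjoint from $A$. Extending $A$ by each element of $B(Y_A)$ proves the claim.

An $a$-element set lies in at most one member of $\mathcal X$. Therefore $|\mathcal X'|\le(qb)^a$.

The other family is treated symmetrically. Suppose that $|B|<b$ and $B$ is disjoint from $Y\in\mathcal Y'$. Let $X_B$ maximize $G$ among the members of $\mathcal X$ disjoint from $B$. Since $B$ is not a certificate, $X_B$ exists and $G(X_B)>G(Y)$. So $Y$ omits an element of $A(X_B)$, and this element is outside $B$. After $b$ extensions we have at most $(qa)^b$ sets of size $b$, and each $Y\in\mathcal Y'$ is disjoint from one of them. Thus $\mathbb P(\mathcal Y')\le8^{-b}$.

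Delete $\mathcal X'$ and $\mathcal Y'$ and continue. At the end, the remaining part of $\mathcal Y$ has probability at least $1/4-t8^{-b}\ge1/8$. If some $X$ remained, every remaining $Y$ would omit an element of its small certificate for the output. That event has probability at most $1/(8q)<1/8$. So all of $\mathcal X$ was deleted, which gives the bound. ∎

**Lemma 4.** Fix $n,k,q$ and $\epsilon>0$. Let $D=\lceil N^\epsilon\rceil$ and $|Z|\le N^n$. Consider a randomized monotone scheme in which each input is a nondecreasing function of the table and involves at most two labels. Suppose that, with probability at least $2/3$, its output is positive if some point is covered and negative otherwise. Then it has at least $|Z|/(\log N)^{O(1)}$ operations for large $N$.

*Proof.* Put $\alpha=\epsilon/(k+\frac12)$ and $a=\lceil4n/\alpha\rceil+3$. For each $i$ and $p_i$, choose a set $S_i(p_i)\subseteq[D]$, including each label independently with probability $N^{-\alpha}$. Let
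$$J_p=\bigcap_i S_i(p_i).$$
Then $\mathbb E|J_p|\ge N^{\alpha/2}$. By the Chernoff bound, $|J_p|<\frac12N^{\alpha/2}$ has probability at most $\exp(-N^{\alpha/2}/8)$.

For $p\ne p'$, the intersection $J_p\cap J_{p'}$ involves at least $k+1$ independent sets. Hence
$$\Pr(|J_p\cap J_{p'}|\ge a)\le(DN^{-(k+1)\alpha})^a\le(2N^{-\alpha/2})^a=o(N^{-2n}).$$
Fix a choice in which every $J_p$ has size at least $\frac12N^{\alpha/2}$ and all pairwise intersections have size less than $a$. The $J_p$ are then distinct for large $N$.

Given $Y\subseteq[D]$, set $v_i(p_i,j)=1$ exactly when $j\in Y$ or $j\notin S_i(p_i)$. Then $p$ is covered exactly when $J_p\subseteq Y$. Under $\mathbb P$, some point is covered with probability at most
$$N^n\big(1-1/(8qa)\big)^{N^{\alpha/2}/2}=o(1).$$

For a realization of the scheme, let $\mathcal X$ consist of the sets $J_p$ with positive output, and let $\mathcal Y$ consist of all sets with negative output. The expectation of $|\mathcal X|/|Z|+\mathbb P(\mathcal Y)$ is at least $4/3-o(1)$. In some realization both terms are therefore at least $1/4$. Lemma 3 gives $|Z|/4\le t(qb)^a$. We may assume $t\le N^n$, so that $b=O(\log N)$. ∎

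### D. The Lower Bound

**Theorem 1 (Full-grid lower bound for avoid tubes).** Fix a system as in Definition 2, an initial state, a horizon, a stencil size, and $\delta>0$. For all sufficiently large $N$:

1. Under (A1) and (A2), every monotone scheme of resolution $N$ for $V_\cap$ has at least $N^{n-\delta}$ operations.
2. Under (A1) and (A3), the same holds for $V_\cup$.

Both statements include randomized schemes.

*Proof.* Assume $\delta<1$, and apply Lemma 2 with $D=\lceil N^{\delta/(2n)}\rceil$. Then $|Z|=\Omega(N^{n-\delta/2})$. The value is $\pm h$ and the error is less than $h$, so the sign of the output tells whether some point is covered. Lemma 4 completes the proof. ∎

The exponent cannot be raised in general. Consider $n-1$ integrators $\dot y=u\in[-1,1]^{n-1}$ together with a clock, and a space-time lattice of spacing $T/\lceil4TN\rceil$. Rounding a trajectory down gives a lattice path whose spatial steps lie in $\{-1,0,1\}^{n-1}$. Conversely, interpolating such a path gives a trajectory. Max-min dynamic programming therefore attains resolution $N$ with $O(N^n)$ operations.

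Disturbances bring the same cost into the final-time problem of [1]. We use the freezing input of [4].

**Corollary 1 (One scalar disturbance).** Assume (A1) and (A2). Add a shared speed disturbance, so that $\dot z=\kappa f(z,u)$ with $\kappa\in[0,1]$. The bound of Theorem 1 holds for the value of the game in which $u$ maximizes and $\kappa$ minimizes $\max_i l_i(x_i(T))$.

*Proof.* Both orders of play give the Hamiltonian $\min\{0,\max_u \xi\cdot f(z,u)\}$, where $\xi$ is the costate. So the upper and lower values agree [16], and we may let the controller use nonanticipative strategies.

For any control $u(\cdot)$, the strategy $s\mapsto u(\int_0^s\kappa)$ ends at a point of the undisturbed trajectory. The game value is thus at least $V_\cap$. Conversely, given a strategy, consider its response to $\kappa\equiv1$. The disturbance can switch to zero at the time when $\max_i l_i$ is smallest on that trajectory. The game value is therefore exactly $V_\cap$. ∎

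**Corollary 2 (Arbitrary algorithms).** Assume either case of Theorem 1, and let $0<\delta\le1$. Suppose that an algorithm receives the $l_i$ on subsystem grids of spacing $h/4$ covering the projections of $O$, with values rounded to within $h/4$. Suppose that it attains resolution $N$ in time $O(N^{n-\delta})$.

Then satisfiability of formulas in conjunctive normal form with $m$ variables and $D$ clauses can be decided in time
$$2^{(1-\delta/n)m}(m+D)^{O(1)},$$
given a lookup table depending only on $m$ and $D$. This would refute the nonuniform strong exponential time hypothesis.

*Proof.* As in [13], split the variables into groups, here one for each of the $n$ axes. Choose $N=\Theta(D2^{m/n})$ so that the points of $Z$ on each axis can list all assignments of that group, with repetitions if needed. Set $v_i(p_i,j)=1$ when the partial assignment $p_i$ satisfies clause $j$. Covered points then correspond to satisfying assignments.

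By Lemma 2, each of the $O(N^d)$ samples is one of four numbers, selected by two entries of $v$. The lookup table stores these rounded numbers and the two indices. Since $d\le n-1$, forming the input and running the algorithm take the stated time. ∎

## V. Reach Sets

With shared controls, $V_{\rm reach}$ need not equal the maximum of the subsystem values. This failure does not force a full-grid cost. We show this by a dyadic method, extending an idea used for half-spaces in approximate range searching [20].

We call a set or function *definable* if it is globally subanalytic. Compact subanalytic sets are definable. We use the standard properties of this class: cell decomposition, generic smoothness, definable choice, the fiber dimension formula, and uniform bounds in families [17].

We also use the Yomdin-Gromov theorem in the form given in [18]. In a definable family of subsets of a fixed cube, each member of dimension at most $e$ is a union of boundedly many images of definable $C^1$ maps on $(0,1)^e$ with uniformly bounded derivatives.

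Statements close to the following lemma underlie work on Hausdorff limits [19]. We include a proof of the uniform form that we need.

**Lemma 5.** Let $K_{c,x}\subseteq[0,1]^m$ be a definable family of nonempty compact sets, where $x\in P_c\subseteq[0,1]^e$. For each $c$ and $0<\varepsilon\le1$, some $O(\varepsilon^{-e})$ of these sets approximate all the others with that $c$ to Hausdorff distance $\varepsilon$. The constant is independent of $c$.

*Proof.* All choices below are definable uniformly in $c$, which we suppress. We induct on $e$, the case $e=0$ being trivial. A definable subset of $P$ of dimension less than $e$ splits into boundedly many cells that project injectively to $e-1$ coordinates. By induction we may discard such subsets, and so we may always take $P$ open.

Let $F(x,y)=\operatorname{dist}(y,K_x)$ for $y\in(0,1)^m$. The Hausdorff distance between $K_x$ and $K_{x'}$ is $\sup_y|F(x,y)-F(x',y)|$. Let $\Omega$ be the open set on which $F$ is $C^1$. After discarding, every fiber $\Omega_x$ is dense. Since $F$ is 1-Lipschitz in $y$, it is then continuous.

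For any definable choice $y(x)\in\Omega_x$, the chain rule gives
$$|\partial_xF(x,y(x))\,\xi|\le|D[F(x,y(x))]\,\xi|+|Dy(x)\,\xi| \tag{2}$$
wherever $y$ is differentiable.

We claim that $G_x=\{\partial_xF(x,y):y\in\Omega_x\}$ is bounded outside a lower-dimensional set of $x$. Otherwise, on some open set, we could choose $y(x)$ with $|\partial_xF|\ge H$, definably in $x$ and an arbitrary $H$. The functions differentiated on the right of (2) take values in $[0,1]$ and have boundedly many monotone pieces on each coordinate line. The integrals of their absolute partial derivatives are therefore bounded independently of $H$. This contradicts (2) as $H\to\infty$.

Discard the exceptional set, and split $P$ so that the dimension $e'\le e$ of the span of $G_x$ is constant. Choose $y^1(x),\dots,y^{e'}(x)$ whose gradients span at least half the supremal $e'$-dimensional volume. By Cramer's rule, every element of $G_x$ is a combination of these gradients with coefficients of size at most 2. Define
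$$\Psi(x)=\Big(x,\ \big(y^j(x),F(x,y^j(x))\big)_{j\le e'}\Big),$$
and discard again to make $\Psi$ of class $C^1$. By (2),
$$|\partial_xF(x,y)\,\xi|\le4e\,|D\Psi(x)\,\xi|\qquad\text{on }\Omega. \tag{3}$$

Parametrize the bounded set $\Psi(P)$ by the Yomdin-Gromov theorem. A unit-speed segment in a parameter cube gives a definable $C^1$ curve $x(\tau)$ along which $\Psi$ has uniformly bounded speed. By the fiber dimension formula, for a dense set of $y$ we have $(x(\tau),y)\in\Omega$ for all but finitely many $\tau$. By (3) and continuity, $F(x(\tau),y)$ is uniformly Lipschitz in $\tau$ for these $y$, and hence for all $y$.

Thus $K_x$ is a uniformly Lipschitz function on each parameter cube. Grids in these cubes give the result. ∎

**Theorem 2 (Reach sets at subsystem cost).** Let $k=2$, and suppose that the closure of $R_T$ is subanalytic. Then $V_{\rm reach}$ has a scheme of resolution $N$ consisting of $O(N^d\log^{d+1}N)$ minima and maxima.

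*Proof.* Let $d_i=\dim x_i$. After rescaling, assume that both projections of $\overline{R_T}$ lie in unit cubes. Let $K_x$ be the set of states $x_2$ that occur in $\overline{R_T}$ together with $x_1=x$. Then
$$V_{\rm reach}=\min_{x:\,K_x\ne\emptyset}\max\Big\{l_1(x),\ \min_{K_x}l_2\Big\}.$$

Put $\varepsilon=2^{-J}$, and let $B$ be a closed dyadic cube of side $2^{-j}$, where $0\le j\le J$. Apply Lemma 5 to the nonempty sets $K_x\cap B$, rescaled to the unit cube, with the corner and side of $B$ as the parameter $c$. This gives an $\varepsilon$-net $\mathcal N_B$ with $O(2^{(J-j)d_1})$ members.

For each $K\in\mathcal N_B$ we compute an estimate $M(B,K)$ of $\min_Kl_2$. If $j=J$, sample $l_2$ at any point of $K$. If $j<J$, split $K$ among the children of $B$. Replace each nonempty piece by a member of that child's net within distance $\varepsilon$, and take the minimum of their estimates. Since $l_2$ is 1-Lipschitz, each level adds at most $\varepsilon$ to the error.

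Finally, apply Lemma 5 to the sets $\{x\}\times K_x$ to obtain $O(\varepsilon^{-d_1})$ representatives $x$. For each, take the maximum of $l_1(x)$ and the estimate for a top-level net member within $\varepsilon$ of $K_x$. Output the minimum of these numbers.

The error is at most $(J+3)\varepsilon$, and the number of operations is
$$O\Big(\sum_{j=0}^J2^{jd_2}\,2^{(J-j)d_1}\Big)=O(J\varepsilon^{-d}).$$
Taking $\varepsilon$ to be a sufficiently small multiple of $1/(N\log N)$ proves the theorem. ∎

Exchanging minima and maxima handles final-time avoidance of a union. Replacing $R_T$ by $R$ handles reach tubes when $\overline R$ is subanalytic.

The nets depend on the full reachable set from $z_0$, and we do not bound the cost of finding them. They can be reused for every target. Theorem 1 allows the same unlimited preparation, so the two theorems separate reach sets from avoid tubes within one model.

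## VI. Examples

We check the assumptions for the two systems of [1], and then consider convex obstacles.

### A. Dubins Car

The dynamics are
$$\dot p_x=\cos\theta,\qquad \dot p_y=\sin\theta,\qquad \dot\theta=\omega\in[-1,1],$$
with subsystems $(p_x,\theta)$ and $(p_y,\theta)$. The forward field, $\partial_\theta$, and their bracket are independent, so (A1) holds. If the initial heading is not parallel to an axis, (A2) holds for short horizons.

With static obstacles, the BRS value therefore costs $O(N^2)$ operations, while $V_\cap$ requires $N^{3-o(1)}$ monotone operations. With moving obstacles, both tube values require $N^{4-o(1)}$, for every initial state and horizon.

Treat $\theta$ as a real variable. Every boundary point of the compact set $R_T$ is reached by a control with values in $\{-1,0,1\}$ and at most two switches [21]. The endpoints of such controls form a compact subanalytic set, and $R_T$ is the union of this set with some components of its complement. Theorem 2 thus applies and gives $O(N^2\log^3N)$ operations for $V_{\rm reach}$.

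### B. The 6D Acrobatic Quadrotor

The subsystems are $(p_x,v_x,\phi,\omega)$ and $(p_y,v_y,\phi,\omega)$, with $\dot\phi=\omega$. Let the two thrusts range over a box with nonempty interior. Varying them gives the fields $\partial_\omega$ and
$$E_1=-\sin\phi\,\partial_{v_x}+\cos\phi\,\partial_{v_y}.$$
Bracketing $\partial_\omega$ with the dynamics gives $\partial_\phi$, up to a constant multiple of $\partial_\omega$. The fields $E_1$ and $E_2=[\partial_\phi,E_1]$ span the velocity directions, and their brackets with the dynamics supply the position directions. So (A1) holds, with or without a clock.

If $\omega(0)\ne0$, a multiple of $\phi$ verifies (A2) and (A3) for short horizons. With static obstacles, the BRS value costs $O(N^4)$ operations, while both tube values require $N^{6-o(1)}$ monotone operations. With moving obstacles they require $N^{7-o(1)}$, for every initial state and horizon.

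### C. Decoupled Points and Convex Obstacles

The obstacles of Lemma 2 are highly nonconvex. Convexity alone does not remove the exponential dependence on the number of subsystems.

**Proposition 1.** Let $\dot y_i=u_i\in\mathbb R^2$ for $1\le i\le k$, with independent controls $\|u_i\|_2\le1$, initial states $y_i(0)=0$, and $T=1$. Monotone schemes of resolution $N$ for $V_\cap$ require $N^{k/2-o(1)}$ operations, even if each subsystem obstacle is a moving convex polygon.

*Proof.* Here put $h=4/N$. Choose $\Theta(\sqrt N)$ evenly spaced unit vectors $e$ whose mutual Euclidean distances are at least $4\sqrt{2h}$. Let $Z$ consist of all $k$-tuples of them. For $D=\lceil\sqrt N\rceil$ and $j\in[D]$, put $s_j=\frac12+5hj$. Given a table, define
$$
\begin{aligned}
c_{i,e}(s)&=\min\big\{h,\ \operatorname{dist}(s,\{s_j:v_i(e,j)=0\})-h\big\},\\
l_i(s,y)&=\tfrac14\max_e\big(e\cdot y-s+c_{i,e}(s)\big).
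\end{aligned}
$$
These functions are 1-Lipschitz and define convex polygons. Each sample is nondecreasing in the table and involves at most one label.

If $(e_1,\dots,e_k)$ is covered, the trajectories $y_i=se_i$ give $V_\cap\ge1/N$.

Conversely, suppose that a trajectory has value above $-1/N$. The quantity $e\cdot y_i(s)-s$ is nonpositive and nonincreasing. So for each $j$ there is a pair $(i,e)$ with $v_i(e,j)=1$ and $e\cdot y_i(\frac12)>\frac12-2h$. This inequality implies $\|y_i(\frac12)-e/2\|_2<\sqrt{2h}$, which holds for at most one $e$ for each $i$. These vectors, completed arbitrarily to a $k$-tuple, form a covered point. Lemma 4 now applies. ∎

## VII. Conclusions and Future Work

For accessible systems with a shared state and drifting subsystems, the saving from decomposition is lost when safety is required at all times, or when a scalar speed disturbance is added. Monotone schemes then need $N^{n-o(1)}$ operations for a single initial state. Reach sets of two subsystems admit schemes of size $N^{d+o(1)}$ when the reachable set is subanalytic.

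The lower bounds are asymptotic and concern the worst case over obstacles. They leave room for conservative methods and for methods designed for a particular obstacle, such as a static box. Two questions remain open: which obstacle classes admit tubes at subsystem cost, and whether the nets in Theorem 2 can be found by subsystem computations alone.
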